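# LOCAL MINIMAX VARIANCE OF THE CONSTANT IN AN EXPONENTIAL-FAMILY ADDITIVE MODEL: A STAIRCASE OF BHATTACHARYYA BOUNDS

Claude

*Autonomous unpublished manuscript*

Liu, Yang and Härdle (2013) state that the constant of a generalized additive model can be estimated as accurately as if the component functions were known. We give a counterexample and determine the best variance that is possible. The data are i.i.d., the exponential family is known and has canonical link, and the predictors are fixed in number, with a continuous density bounded above and below. The components are Hölder with exponent $s\in(0,1]$.

The local asymptotic minimax variance is a step function of $s$. For $s>1/2$ it is the semiparametric information bound, which exceeds the oracle variance unless the regression function is constant. For $1/(2k+2)<s<1/(2k)$ it is the variance of the additive predictor plus the mean of the $k$th Bhattacharyya bound of a single response, read as infinite if the response takes at most $k$ values. The same value holds at $s=1/(2k)$ in the limit of a large Hölder constant. For Poisson responses the rate $n^{-1/2}$ survives at every $s>0$, and the variance has infinitely many jumps. For binary responses the variance is infinite when $s<1/4$. Every finite bound is attained by an explicit estimator that uses $s$.

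## 1. Introduction

The generalized additive model (GAM) of Hastie and Tibshirani (1990) links a response $Y$ to predictors $\mathbf X=(X_1,\dots,X_d)^{\mathrm T}$ through

$$
\mathrm E(Y\mid \mathbf X)=b'\{m(\mathbf X)\},\qquad m(\mathbf X)=c+\sum_{\alpha=1}^d m_\alpha(X_\alpha),\qquad \mathrm E\,m_\alpha(X_\alpha)=0. \tag{1.1}
$$

We take the conditional density of $Y$ to be $p_{m(\mathbf X)}$, where

$$
p_\theta(y)=\exp\{\theta y-b(\theta)\} \tag{1.2}
$$

with respect to a known measure $\nu$. A known dispersion parameter is absorbed by rescaling $y$ and $b$. The constant $c=\mathrm E\,m(\mathbf X)$ is the mean log-odds for binary data and the mean log-intensity for counts.

Most of the theory for (1.1) concerns the components. Stone (1986) obtained univariate rates, and Horowitz and Mammen (2004) and Yu, Park and Mammen (2008) obtained oracle limit laws. For the identity link, Wahl (2014) lowered the smoothness required of the nuisance components. Liu, Yang and Härdle (2013), LYH below, also treat the constant. Their Theorem 5 (preprint numbering) says that a spline-backfitted estimator is within $o_p(n^{-1/2})$ of the oracle estimator $\tilde c$, which maximizes the likelihood with all $m_\alpha$ known. The asymptotic variance of $\tilde c$ is $1/\mathrm E\,b''\{m(\mathbf X)\}$.

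That statement already fails for the identity link. The fitted components are empirically centered, so the spline-backfitted estimator is $\bar Y$, whereas $\tilde c=\bar Y-n^{-1}\sum_i\{m(\mathbf X_i)-c\}$. For i.i.d. data, $\sqrt n(\bar Y-\tilde c)$ therefore tends to $N(0,\operatorname{Var}m(\mathbf X))$. The example does not affect the results of LYH on the components.

In this paper we find the variance that can be attained, and its dependence on smoothness. Under Assumptions (A1)–(A3) below, for i.i.d. data and fixed $d$, the local asymptotic minimax variance is

$$
\operatorname{Var}m(\mathbf X)+
\begin{cases}
\displaystyle\sup_{u\ \text{additive}}\frac{\{\mathrm E\,u(\mathbf X)\}^2}{\mathrm E[b''\{m(\mathbf X)\}u^2(\mathbf X)]}, & s>\dfrac12,\\[3mm]
\mathrm E\,B_k\{m(\mathbf X)\}, & \dfrac1{2k+2}<s<\dfrac1{2k},\quad k\ge1.
\end{cases} \tag{1.3}
$$

Here $B_k(\theta)$ is the bound of order $k$ of Bhattacharyya (1946) for estimating $\theta$ from one observation of (1.2). It is read as infinite if $Y$ takes at most $k$ values. In a regular parametric model these bounds refine the Cramér–Rao bound only by terms of order $n^{-2}$. In (1.3) each of them gives the exact leading constant on an interval of smoothness levels.

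The first line of (1.3) is a standard information calculation; see Newey (1994). It is also known that information bounds need not be attainable (Ritov and Bickel, 1990). For integral functionals the familiar picture has one threshold, with efficiency above it and a slower rate below it (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins et al., 2009). Aronow and Lopatto (2026) obtain nearly minimax rates for variance estimation under rough design, using priors that couple the design density to the regression function and have prescribed moments. Our priors use such a coupling too. They also use the fact that mixing over a small parameter range produces higher derivatives of the density (Marriott, 2002).

On the constructive side, projection on Bhattacharyya scores is used to reduce nuisance bias by Waterman and Lindsay (1996) and Bonhomme, Jochmans and Weidner (2024). Higher-order orthogonality is studied by Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025). Taylor expansions evaluated at independent pilot estimators appear in Nemirovski (2000) and Koltchinskii and Li (2023). We borrow these devices. Our contribution is to identify the order of orthogonality that each smoothness level forces, and to prove that no estimator can avoid its variance cost. We know of no earlier result of the form (1.3), even for $d=1$.

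Section 2 gives the assumptions. Section 3 states the lower bounds, and Section 4 constructs estimators that attain them. Section 5 discusses tuning and limitations, and Section 6 evaluates the bounds in examples. Proofs are in the Appendix.

## 2. Model assumptions

The observations $(\mathbf X_i,Y_i)$, $1\le i\le n$, are i.i.d. from (1.1)–(1.2), and $d\ge1$ is fixed. Let $M\in\{2,3,\dots,\infty\}$ be the number of support points of $\nu$. Fix $s\in(0,1]$, constants $0<c_f<1<C_f$, and a compact interval $\Theta$ in the interior of the natural parameter space.

**(A1)** $|m_\alpha(x)-m_\alpha(x')|\le L|x-x'|^s$ for $x,x'\in[0,1]$ and $1\le\alpha\le d$.

**(A2)** $m([0,1]^d)\subset\Theta$.

**(A3)** $\mathbf X$ has a continuous density $f$ on $[0,1]^d$, and $c_f\le f\le C_f$.

Let $\mathcal P(s,L)$ be the class of laws $P=(m,f)$ satisfying these assumptions. Call $P_0=(m_0,f_0)$ *interior* if (A1) holds with a constant $L_0<L$, the range of $m_0$ lies in the interior of $\Theta$, and $c_f<f_0<C_f$. The normalized local minimax risk at $P_0$ is

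$$
R_n(\varepsilon,L)=\inf_{\hat c}\ \sup\Big\{n\,\mathrm E_P(\hat c-c)^2:\ P\in\mathcal P(s,L),\ \|m-m_0\|_\infty+\|f-f_0\|_\infty\le\varepsilon\Big\}.
$$

The infimum is over all estimators, which may depend on $P_0$.

We write $\langle u,u'\rangle=\mathrm E\,u(\mathbf X)u'(\mathbf X)$, with norm $\|\cdot\|$. The space $\mathcal M$ of square integrable additive functions is closed by (A3). Expectation under $P_0$ is $\mathrm E_0$, and $\mathrm E_I$ is the average over the observations with index in $I$.

As in LYH, no modulus of continuity is imposed on the joint density. They also ask for continuously differentiable marginal densities. If $m_0$ and $f_0$ are continuously differentiable, then every density in our lower bounds has such marginals, with derivatives bounded uniformly in $n$.

## 3. Lower bounds

The Bhattacharyya scores of (1.2) and their covariance matrix are

$$
S_j(y,\theta)=\frac{\partial_\theta^{\,j}p_\theta(y)}{p_\theta(y)},\qquad 
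\mathbf J_k(\theta)=\big[\mathrm E_\theta\, S_i(Y,\theta)S_j(Y,\theta)\big]_{i,j=1}^k .
$$

Each $S_j$ has mean zero and is a monic polynomial of degree $j$ in $y$. Hence $\mathbf J_k$ is nonsingular when $k<M$. For $1\le k<M$, define

$$
B_k(\theta)=\{\mathbf J_k(\theta)^{-1}\}_{11}=\sup_{\mathbf u\in\mathbb R^k}\{2u_1-\mathbf u^{\mathrm T}\mathbf J_k(\theta)\mathbf u\}.
$$

In particular $B_1=1/b''$. Put

$$
\Sigma_0(P)=\sup_{u\in\mathcal M}\mathrm E\{2u-b''(m)u^2\},\qquad 
\Sigma_k(P)=\mathrm E\,B_k\{m(\mathbf X)\}\quad(1\le k<M),
$$

and $\Sigma_k(P)=\infty$ for $k\ge M$. Optimizing over the scale of $u$ shows that $\Sigma_0$ is the supremum in (1.3). Finally let

$$
V_k(P)=\operatorname{Var}m(\mathbf X)+\Sigma_k(P).
$$

The variational formulas give

$$
\frac1{\mathrm E\,b''\{m(\mathbf X)\}}\le\Sigma_0\le\Sigma_1\le\Sigma_2\le\cdots, \tag{3.1}
$$

and $\Sigma_0=\Sigma_1$ if and only if $1/b''(m)$ is additive.

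**THEOREM 1.** *Under Assumptions (A1)–(A3), let $P_0$ be interior, $\varepsilon>0$, and $k$ an integer with $0\le k<M$. If $2ks<1$, then*

$$
\liminf_{n\to\infty}R_n(\varepsilon,L)\ge V_k(P_0).
$$

*If $2ks=1$, then $\lim_{L\to\infty}\liminf_{n\to\infty}R_n(\varepsilon,L)\ge V_k(P_0)$.*

The proof for $k=0$ perturbs $m_0$ by polynomials only, so that bound also holds at the higher smoothness assumed by LYH. By (3.1), no estimator attains the oracle variance uniformly near a nonconstant $m_0$, whatever the family.

**THEOREM 2.** *Under Assumptions (A1)–(A3), let $P_0$ be interior, $\varepsilon>0$ and $M<\infty$. If $2Ms<1$, then $R_n(\varepsilon,L)\to\infty$. If $2Ms=1$, then $\lim_{L\to\infty}\liminf_{n\to\infty}R_n(\varepsilon,L)=\infty$.*

The idea behind both theorems is as follows. A Hölder component can oscillate with amplitude nearly $n^{-s}$ between neighboring design points, and then it acts as an unobserved random effect. Its $j$th moment can be moved by $n^{-1/2}$ if $n^{-js}\gg n^{-1/2}$, which adds $S_j$ to the scores of the experiment. Correlating the oscillation with that of the design density allows the coefficient of $S_j$ to be any function of $\mathbf x$, although every regression function in the prior is additive.

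## 4. Estimators attaining the bounds

For $1\le\kappa<M$, define

$$
U_\kappa(y,\theta)=\theta+\sum_{j=1}^\kappa\{\mathbf J_\kappa(\theta)^{-1}\}_{1j}\,S_j(y,\theta).
$$

The function $U_1=\theta+\{y-b'(\theta)\}/b''(\theta)$ is the working response of local scoring. Since $\mathrm E_\theta U_\kappa=\theta$ and $\mathrm E_\theta U_\kappa S_j=1\{j=1\}$ for $1\le j\le\kappa$, Taylor's formula gives

$$
\mathrm E_{\theta'}U_\kappa(Y,\theta)=\theta'+O(|\theta'-\theta|^{\kappa+1}),\qquad 
\operatorname{Var}_\theta U_\kappa(Y,\theta)=B_\kappa(\theta), \tag{4.1}
$$

uniformly for $\theta,\theta'$ in a neighborhood of $\Theta$.

Substituting a pilot estimator for $\theta$ leaves a bias governed by the pilot's total error. To reach the thresholds of Theorem 1, the bias must be governed by its approximation error alone. We achieve this by making the pseudo-response affine in each of several independent pilots.

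Fix an integer $0\le k<M$ with $2(k+1)s>1$, and choose tuning constants as follows.

**(A4)** $N=\lceil n^\beta\rceil$ with $1/\{2(k+1)s\}<\beta<1$. Moreover $0<\gamma<\min\{s/(2d),\,1/4,\,\beta s,\,(1-\beta)/2\}$, and $q,\tau$ are integers with $q\ge k+1+1/\gamma$ and $2^\tau\gamma\ge1$.

Let $\mathcal S$ be the space of additive functions whose components are constant on each of $N$ equal subintervals of $[0,1]$. A *block* is a set of $n_1=\lfloor n/\log n\rfloor$ observations. The construction uses a fixed number of disjoint blocks.

*Step 1.* Divide $[0,1]^d$ into cubes of side $1/\lceil n^{1/(2d)}\rceil$. Average the responses of the first block in each cube, truncate the averages to $b'(\Theta)$, and apply $(b')^{-1}$. Call the result $\check m$. On an empty cube, give it any value in $\Theta$.

Given functions $g_1,\dots,g_q$, define the *pseudo-response of order $\kappa$* by

$$
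\hat Y_i=\sum_{j=0}^q\frac{\partial_\theta^{\,j}U_\kappa\{Y_i,\check m(\mathbf X_i)\}}{j!}\ e_j\big\{(g_1-\check m)(\mathbf X_i),\dots,(g_q-\check m)(\mathbf X_i)\big\}, \tag{4.2}
$$

where $e_j(t_1,\dots,t_q)=\binom qj^{-1}\sum_{|A|=j}\prod_{l\in A}t_l$ and $e_0=1$.

*Step 2.* A pilot of level $0$ is $\check m$. To form a pilot of level $j+1$, take $q$ pilots of level $j$ that share no block except the first. Compute their pseudo-responses of order $1$ on a new block, and fit these by least squares in $\mathcal S$.

*Step 3.* Take $q$ pilots of level $\tau$ that share no block except the first. Let $I$ index the unused observations, so that $|I|/n\to1$.

- If $k\ge1$, let $\hat c_k$ be the mean over $I$ of the pseudo-responses of order $k$.
- If $k=0$, fit the pseudo-responses of order $1$ on $I$ by least squares in $\mathcal S$ with weights $b''\{\check m(\mathbf X_i)\}$. Let $\hat c_0$ be the unweighted mean of the fitted values.

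In both cases, truncate the estimator to $\Theta$.

**THEOREM 3.** *Under Assumptions (A1)–(A4), with $0\le k<M$ and $2(k+1)s>1$, for every fixed $L$,*

$$
\limsup_{n\to\infty}\ \sup_{P\in\mathcal P(s,L)}\big\{n\,\mathrm E_P(\hat c_k-c)^2-V_k(P)\big\}\le0 .
$$

*At each interior $P$, $\sqrt n(\hat c_k-c)\to N(0,V_k(P))$ in distribution.*

For $k<M$, $V_k$ is continuous in $(m,f)$ under the supremum norm. Theorems 1–3 therefore give the main result.

**COROLLARY 1.** *Under Assumptions (A1)–(A3), let $P_0$ be interior and $k=\lfloor1/(2s)\rfloor$. If $1/(2s)$ is not an integer, then*

$$
\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}R_n(\varepsilon,L)=\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}R_n(\varepsilon,L)=V_k(P_0).
$$

*If $1/(2s)$ is an integer, the same holds with $L\to\infty$ taken after $n\to\infty$ and before $\varepsilon\downarrow0$.*

The higher steps are present even when the design is known.

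**COROLLARY 2.** *In Corollary 1, suppose that $m_0$ depends on $x_1$ only, and restrict the supremum in $R_n$ to laws with $f=f_0$. Then the conclusion holds with $\Sigma_k(P_0)$ in place of $V_k(P_0)$.*

## 5. Implementation

The estimator requires $s$ and $\Theta$, but not $L$, $c_f$ or $C_f$. One admissible choice of constants is

$$
\beta=\frac12+\frac1{4(k+1)s},\qquad \gamma=\frac{\min(s/d,\,1-\beta)}5,\qquad q=k+1+\lceil1/\gamma\rceil,\qquad \tau=\lceil\log_2(1/\gamma)\rceil .
$$

Only averages and linear least squares fits are computed. The number of blocks does not grow with $n$, but it is large. The construction is meant to prove sharpness, and we make no claim about its performance in moderate samples.

The lower bounds apply to any class of time series that contains our i.i.d. model, but attainment is proved for i.i.d. data only. We do not determine the constant at $s=1/(2k)$ for fixed $L$, or the slower rate that replaces $n^{-1/2}$ in Theorem 2.

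## 6. Examples

Let $\mu=b'(\theta)$. Suppose $b''$ is a polynomial in $\mu$ of degree at most two, with coefficient $v_2$ on $\mu^2$. By Morris (1982), the functions $(\partial_\mu^{\,j}p)/p$ are orthogonal, with squared norms $j!\,(b'')^{-j}\prod_{i=0}^{j-1}(1+iv_2)$. The first $k$ of them span the same space as $S_1,\dots,S_k$. By (4.1), their inner products with $U_k$ are $d^j\theta/d\mu^j$. Hence, for $k<M$,

$$
B_k(\theta)=\sum_{j=1}^k\Big(\frac{d^j\theta}{d\mu^j}\Big)^2\frac{b''(\theta)^j}{j!\prod_{i=0}^{j-1}(1+iv_2)} . \tag{6.1}
$$

**6.1. Poisson responses.** Here $M=\infty$, so the rate $n^{-1/2}$ is attained for every $s>0$. For $k\ge1$,

$$
\Sigma_k=\sum_{j=1}^k\frac{(j-1)!}{j}\,\mathrm E\,e^{-jm(\mathbf X)} .
$$

The minimax variance jumps at each of $s=1/4,1/6,1/8,\dots$ and grows faster than any exponential in $1/s$. At $m_0\equiv0$, where the oracle variance is $1$, it takes the following values, whether or not the design is known.

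| $s$ | $(\frac14,1]$ | $(\frac16,\frac14)$ | $(\frac18,\frac16)$ | $(\frac1{10},\frac18)$ | $(\frac1{12},\frac1{10})$ |
|---|---|---|---|---|---|
| Minimax variance | $1$ | $3/2$ | $13/6$ | $11/3$ | $127/15$ |

To see the step at $s=1/2$, let the predictors be independent under $P_0$, and put $H_\alpha=\mathrm E\,e^{m_\alpha}\,\mathrm E\,e^{-m_\alpha}\ge1$. Then

$$
\Sigma_0=\frac{1+\sum_\alpha(H_\alpha-1)}{\mathrm E\,e^{m}},\qquad \Sigma_1=\frac{\prod_\alpha H_\alpha}{\mathrm E\,e^{m}} .
$$

Indeed, the design tilted by $e^m$ is a product measure. With respect to it, the original design has density $\prod_\alpha\ell_\alpha$, where $\ell_\alpha=e^{-m_\alpha}\mathrm E\,e^{m_\alpha}$. The additive projection of this density is $1+\sum_\alpha(\ell_\alpha-1)$, and $\ell_\alpha$ has variance $H_\alpha-1$ under the tilted law. Thus, if all $H_\alpha$ equal some $H>1$, the ratio to the oracle variance is linear in $d$ for $\Sigma_0$ and exponential in $d$ for $\Sigma_1$.

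**6.2. Binary responses.** Here $M=2$. The minimax variance is $V_0$ for $s>1/2$. For $1/4<s<1/2$ it is

$$
\operatorname{Var}m(\mathbf X)+2+2\,\mathrm E\cosh m(\mathbf X),
$$

which is the information bound of the model without additivity. For $s<1/4$ it is infinite.

**6.3. Gamma and Gaussian responses.** For the gamma family with known shape $r$, (6.1) gives

$$
B_k(\theta)=\theta^2\sum_{j=1}^k\frac{j!}{r(r+1)\cdots(r+j-1)}.
$$

For exponential responses this is $k\theta^2$. For $r>2$ it increases to $\theta^2/(r-2)$, the variance of the unbiased estimator $-(r-1)/Y$ of $\theta$. For the Gaussian family with unit variance, $\Sigma_k=1$ for every $k$, so there are no steps and $\bar Y$ is optimal at every smoothness.

## APPENDIX

### A.1. Preliminaries

The letter $C$ denotes constants that do not depend on $n$.

**LEMMA A.1** (van Trees inequality; Gill and Levit, 1995). *Let $Q_t$, $|t|\le T$, be probability densities, continuously differentiable in $t$, whose scores have mean zero and variance $\mathcal I(t)$. Let $\psi$ be continuously differentiable. If $t$ has density $T^{-1}\cos^2\{\pi t/(2T)\}$ and the data have density $Q_t$, then every estimator satisfies*

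$$
\mathrm E\{\hat c-\psi(t)\}^2\ge\frac{\{\mathrm E\,\psi'(t)\}^2}{\mathrm E\,\mathcal I(t)+\pi^2/T^2}.
$$

**LEMMA A.2** (Efron–Stein inequality; Steele, 1986). *If $F$ is a square integrable function of independent variables $\xi_1,\dots,\xi_q$, then $\operatorname{Var}F\le\sum_l\mathrm E\operatorname{Var}(F\mid\xi_{l'},\,l'\ne l)$.*

**LEMMA A.3** (Tropp, 2012, Theorem 1.4). *Let $\mathbf A_i$ be independent, centered, symmetric $D\times D$ matrices with $\|\mathbf A_i\|_{\rm op}\le B$ and $\|\sum_i\mathrm E\mathbf A_i^2\|_{\rm op}\le v$. Then*

$$
\mathrm P\Big(\Big\|\sum_i\mathbf A_i\Big\|_{\rm op}\ge x\Big)\le2D\exp\{-x^2/(2v+2Bx/3)\}.
$$

We also use the polar form of a polynomial $F$ of degree at most $q$. It is the symmetric function $F[t_1,\dots,t_q]$ that is affine in each argument and satisfies $F[t,\dots,t]=F(t)$. It is unique, because symmetric multi-affine functions are spanned by $e_0,\dots,e_q$, whose diagonals are $1,t,\dots,t^q$. Therefore, for every center $a$,

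$$
F[t_1,\dots,t_q]=\sum_{j=0}^q\frac{F^{(j)}(a)}{j!}\,e_j(t_1-a,\dots,t_q-a). \tag{A.1}
$$

### A.2. Lower bounds

Fix $k\ge1$ with $2ks\le1$, and continuous functions $v,u_1,\dots,u_k$ on $[0,1]^d$ with $\mathrm E_0v=0$. Write $\mathbf u=(u_1,\dots,u_k)^{\mathrm T}$. The functions $\bar u_j(x_1)=\mathrm E_0(u_j\mid X_1=x_1)$ are continuous. Fix also $T>0$ and a small $\eta>0$. Constants may depend on these choices, and all $o(1)$ terms are uniform in $\mathbf x$ and $|t|\le T$.

If $2ks<1$, put $\rho_n=\log n$. If $2ks=1$, let $L=L_n$ be any sequence tending to infinity, and put $\rho_n=\min(\log n,L_n^{1/3})$. Set

$$
K=\lceil n\rho_n\rceil,\qquad \delta=\rho_n\,n^{-1/(2k)} .
$$

*The bumps.* For integers $-(k+2)\le l\le K$, define

$$
\varphi_l(x)=\sin^2\Big\{\frac{\pi(Kx-l)}{k+2}\Big\}\,1\{0\le Kx-l<k+2\}.
$$

For $x\in[0,1]$, exactly $k+2$ of the indicators are nonzero, and their arguments are equally spaced over one period of $\sin^2$. The function $\sin^{2j}(\pi\cdot)$ is a trigonometric polynomial of degree $j$ with period one. Hence there are constants $\lambda_j>0$, depending only on $j$ and $k$, such that

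$$
\sum_l\varphi_l(x)^j=\lambda_j\qquad(x\in[0,1],\ 1\le j\le k+1). \tag{A.2}
$$

*The prior.* Define the difference quotients

$$
\Delta_jg=\delta^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji g(i\delta).
$$

For smooth $g$, one has $\Delta_jg=g^{(j)}(z)$ for some $z\in[0,j\delta]$. Let $w_{lj}$, $1\le j\le k$, be independent uniform signs, and put

$$
a_{lj}=\frac{\bar u_j\{\max(l,0)/K\}}{\lambda_j}+\frac{w_{lj}}{\eta\,\lambda_{j+1}} .
$$

Given the signs, let the variables $z_l\in\{0,\delta,\dots,k\delta\}$ be independent, with laws defined by

$$
\mathrm E_t\{g(z_l)\mid w\}=\frac1{k+1}\sum_{i=0}^kg(i\delta)+\frac t{\sqrt n}\sum_{j=1}^ka_{lj}\,\Delta_jg .
$$

These are probability laws for large $n$, because $\Delta_j1=0$ and $n^{-1/2}\delta^{-j}\le\rho_n^{-k}\to0$. The vectors $\omega_l=(w_{l1},\dots,w_{lk},z_l)$ are independent. Define

$$
\begin{aligned}
m(\mathbf x)&=m_0(\mathbf x)+\sum_lz_l\varphi_l(x_1),\\
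f(\mathbf x)&=f_0(\mathbf x)\Big[1+\frac{t\,v(\mathbf x)}{\sqrt n}+\eta\sum_{l}\sum_{j=1}^kw_{lj}\,\varphi_l(x_1)\{u_j(\mathbf x)-\bar u_j(x_1)\}\Big].
\end{aligned}
$$

Two identities will be used repeatedly. First, independence of the signs, (A.2) and uniform continuity of $\bar u_j$ give

$$
\sum_l\varphi_l(x_1)^j\,\mathrm E_t\{f(\mathbf x)a_{lj}\}=f_0(\mathbf x)u_j(\mathbf x)+o(1),\qquad 1\le j\le k. \tag{A.3}
$$

The nonrandom part of $a_{lj}$ contributes $f_0\bar u_j+o(1)$ to this sum, and the sign contributes $f_0(u_j-\bar u_j)$. Second, the product rule gives, for a function $F$ of $t$ and the $\omega_l$,

$$
\sqrt n\,\partial_t\mathrm E_tF=\sqrt n\,\mathrm E_t\partial_tF+\sum_l\sum_{j=1}^k\mathrm E_t\big(a_{lj}\Delta_j^{(l)}F\big), \tag{A.4}
$$

where $\Delta_j^{(l)}$ acts on the variable $z_l$.

**LEMMA A.4.** *For small $\eta$ and large $n$, every pair $(m,f)$ above belongs to the set over which the supremum in $R_n(\varepsilon,L)$ is taken. Moreover $c=\int mf$ and $\psi(t)=\mathrm E_t\,c$ satisfy*

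$$
\operatorname{Var}_t(c)=o(1/n),\qquad \sqrt n\,\psi'(t)=\mathrm E_0(vm_0)+\mathrm E_0u_1+o(1).
$$

**Proof.** The function $f$ is continuous. It integrates to one by the definitions of $v$ and $\bar u_j$. Also $|f/f_0-1|\le C_0\eta+o(1)$, where $C_0$ does not depend on $\eta$ or $T$.

The function $\sum_lz_l\varphi_l$ is bounded by $C\delta$, and its derivative by $C\delta K$. Its Hölder constant is therefore at most

$$
C\delta K^s\le C\rho_n^2\,n^{s-1/(2k)}.
$$

This is $o(1)$ if $2ks<1$ and $o(L_n)$ if $2ks=1$. Recentering the components under $f$ does not change their Hölder constants. Since $P_0$ is interior, the first assertion follows.

Changing one $\omega_l$ changes the bounded function $mf$ on a set of measure $O(1/K)$. Lemma A.2 gives $\operatorname{Var}_t(c)\le C/K=o(1/n)$.

Finally apply (A.4) to $F=m(\mathbf x)f(\mathbf x)$. The density $f$ does not involve $z_l$, while $\Delta_1^{(l)}m=\varphi_l$ and $\Delta_j^{(l)}m=0$ for $j\ge2$. By (A.3), the right side of (A.4) is $f_0(vm_0+u_1)+o(1)$. Integrate over $\mathbf x$. □

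Let $Q_t$ be the density of the sample after averaging over the $\omega_l$, and let $\mathcal I_n(t)$ be its Fisher information. This density is a polynomial in $t$ with integrable coefficients, so Lemma A.1 applies to it.

**LEMMA A.5.** *For small $\eta$,*

$$
\mathcal I_n(t)\le(1-C_0\eta)^{-1}\mathrm E_0v^2+\mathrm E_0\{\mathbf u^{\mathrm T}\mathbf J_k(m_0)\mathbf u\}+o(1).
$$

**Proof.** Join two observations if their first coordinates are within $(k+2)/K$, and call the connected components *clusters*. Distinct clusters involve disjoint sets of the $\omega_l$. Thus $Q_t$ is the product over clusters $G$ of

$$
Q_G(\mathbf x_G,y_G)=\mathrm E_t\prod_{i\in G}f(\mathbf x_i)\,p_{m(\mathbf x_i)}(y_i).
$$

Write $Q_G(\mathbf x_G)$ for its integral over $y_G$, which is at least $c_f^{|G|}$. Given the design, the responses of different clusters are independent. The chain rule for information gives

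$$
\mathcal I_n(t)=\mathcal I_{\mathbf X}(t)+\mathrm E\sum_G\mathcal I_G,\qquad 
\mathcal I_G=\operatorname{Var}\{\partial_t\log Q_G(\mathbf X_G,Y_G)\mid\mathbf X_1,\dots,\mathbf X_n\},
$$

where $\mathcal I_{\mathbf X}$ is the information in the design.

*The design.* Its law is a mixture over the signs, with weights that do not depend on $t$. By convexity of Fisher information,

$$
\mathcal I_{\mathbf X}(t)\le\mathrm E_t\int\frac{f_0^2v^2}f\le(1-C_0\eta)^{-1}\mathrm E_0v^2+o(1).
$$

*Clusters with at least two points.* Choose $\sigma>0$ with $\sup_{\theta\in\Theta}\mathrm E_\theta e^{4\sigma|Y|}<\infty$. For large $n$, $\theta_0\in\Theta$, $|\theta-\theta_0|\le C\delta$ and $0\le j\le k+1$, formula (1.2) gives

$$
|\partial_\theta^{\,j}p_\theta(y)|\le Cp_{\theta_0}(y)e^{\sigma|y|},\qquad p_\theta(y)\ge C^{-1}p_{\theta_0}(y)e^{-\sigma|y|}. \tag{A.5}
$$

A cluster $G$ involves at most $(k+2)|G|$ indices $l$. By (A.4), the mean value property of $\Delta_j$, Leibniz's rule and (A.5),

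$$
\sqrt n\,|\partial_tQ_G|\le C^{|G|}\prod_{i\in G}p_{m_0(\mathbf x_i)}(y_i)e^{\sigma|y_i|},\qquad 
Q_G\ge C^{-|G|}\prod_{i\in G}p_{m_0(\mathbf x_i)}(y_i)e^{-\sigma|y_i|}.
$$

It follows that

$$
\mathcal I_G\le\int\frac{(\partial_tQ_G)^2}{Q_G(\mathbf x_G,y_G)\,Q_G(\mathbf x_G)}\,d\nu^{|G|}\le \frac{C^{|G|}}n .
$$

The points of a cluster can be ordered so that consecutive first coordinates are within $(k+2)/K$. Since every $f$ is bounded by $C_f$, the expected number of clusters of size $j$ is at most $n^j(C/K)^{j-1}\le n(C/\rho_n)^{j-1}$. Clusters of size at least two therefore contribute at most $\sum_{j\ge2}C^j(C/\rho_n)^{j-1}=o(1)$.

*Single points.* Write $Q(\mathbf x,y)$ for the factor of one observation, and $p_0=p_{m_0(\mathbf x)}(y)$. By (A.5),

$$
\Delta_j^{(l)}p_{m(\mathbf x)}(y)=\varphi_l(x_1)^j\,p_0\big[S_j\{y,m_0(\mathbf x)\}+O(\delta e^{\sigma|y|})\big].
$$

Hence (A.3) and (A.4) yield, uniformly in $y$,

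$$
Q=f_0p_0\{1+o(1)e^{\sigma|y|}\},\qquad 
\sqrt n\,\partial_tQ=f_0p_0\Big\{v+\sum_{j=1}^ku_jS_j+o(1)e^{\sigma|y|}\Big\}.
$$

A variance is at most the second moment about any point. For a singleton at $\mathbf x$, this gives

$$
n\,\mathcal I_G\le\int\frac{(\sqrt n\,\partial_tQ-vQ)^2}{Q(\mathbf x,y)\,Q(\mathbf x)}\,d\nu(y)=\mathbf u(\mathbf x)^{\mathrm T}\mathbf J_k\{m_0(\mathbf x)\}\mathbf u(\mathbf x)+o(1).
$$

To justify the equality, note that the integrand is $p_0\{(\sum_ju_jS_j)^2+o(1)\}$ on bounded sets of $y$. It is everywhere at most $Cp_0e^{3\sigma|y|}$, whose tails are uniformly small.

Each $\mathbf X_i$ has marginal density $f_0\{1+o(1)\}$ under $Q_t$. Summing the last bound over all $i$ shows that singletons contribute at most $\mathrm E_0\{\mathbf u^{\mathrm T}\mathbf J_k(m_0)\mathbf u\}+o(1)$. □

**LEMMA A.6.** *If $k\ge1$ and $2ks<1$, then*

$$
\liminf_{n\to\infty}R_n(\varepsilon,L)\ge\frac{\{\mathrm E_0(vm_0)+\mathrm E_0u_1\}^2}{\mathrm E_0v^2+\mathrm E_0\{\mathbf u^{\mathrm T}\mathbf J_k(m_0)\mathbf u\}} \tag{A.6}
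$$

*whenever the numerator is positive, with the value $\infty$ if the denominator is zero. If $2ks=1$, the bound holds for the limit of the left side as $L\to\infty$.*

**Proof.** Give $t$ the prior of Lemma A.1. The minimax risk is at least the Bayes risk for $c$. By Lemma A.4 and the triangle inequality, replacing $c$ by $\psi(t)$ changes the root mean squared error by $o(n^{-1/2})$. Apply Lemmas A.1, A.4 and A.5, and let $n\to\infty$. Then let $\eta\downarrow0$ and $T\to\infty$. This proves (A.6) for fixed $L$ if $2ks<1$, and along every sequence $L_n\to\infty$ if $2ks=1$.

In the second case, suppose that the limit in $L$ were smaller than some $V$ below the right side of (A.6). Since $R_n$ is nondecreasing in $L$, there would be integers $n(j)\uparrow\infty$ with $R_{n(j)}(\varepsilon,L_0+j)<V$. The sequence $L_n=L_0+j$ for $n(j)\le n<n(j+1)$ would contradict what was just proved. □

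**Proof of Theorem 1.** Take $v=m_0-\mathrm E_0m_0$. For $k\ge1$, let $\mathbf u$ be the first column of $\mathbf J_k(m_0)^{-1}$. Then

$$
u_1=\mathbf u^{\mathrm T}\mathbf J_k(m_0)\mathbf u=B_k(m_0),
$$

so the right side of (A.6) is $V_k(P_0)$.

For $k=0$, let $u$ be an additive polynomial. The family $m=m_0+tu/\sqrt n$, $f=f_0(1+tv/\sqrt n)$, $|t|\le T$, lies in the required neighborhood for large $n$. Its information tends to $\mathrm E_0v^2+\mathrm E_0b''(m_0)u^2$, and $\sqrt n\,\partial_t\int mf\to\mathrm E_0v^2+\mathrm E_0u$. Apply Lemma A.1 and let $T\to\infty$. Then let $u$ tend in $L^2$ to the maximizer $u^*\in\mathcal M$ that defines $\Sigma_0$. Since $\mathrm E_0u^*=\mathrm E_0b''(m_0)u^{*2}=\Sigma_0$, the bound tends to $V_0(P_0)$. □

**Proof of Theorem 2.** The scores $S_1,\dots,S_{M-1}$ form a basis of the centered functions on the support of $\nu$. Hence

$$
S_M=\sum_{j<M}A_j(\theta)S_j
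$$

on that support, with coefficients that are real analytic on $\mathbb R$.

The $M$ functions $\theta\mapsto p_\theta(y)$, with $y$ in the support, are bounded and linearly independent. They solve the linear equation $g^{(M)}=\sum_{j<M}A_jg^{(j)}$, so they span its solutions. If $A_1$ vanished identically, the unbounded function $g(\theta)=\theta$ would be a solution. Thus $A_1$ has only isolated zeros.

After adding a small constant to $m_0$ and decreasing $\varepsilon$, we may assume that $\mathrm E_0A_1^2(m_0)>0$. Apply Lemma A.6 with $k=M$, $v=0$, $u_M=-A_1(m_0)$, and $u_j=A_1(m_0)A_j(m_0)$ for $j<M$. Then $\sum_ju_jS_j=0$ and $\mathrm E_0u_1>0$, so the bound is infinite. □

### A.3. Upper bounds

All constants in this subsection are uniform over $\mathcal P(s,L)$. Let $\mathcal D$ be the $\sigma$-field generated by all the predictors and by the responses of the first block. For an index set $I$, let $\Pi_I$ denote least squares fitting in $\mathcal S$ on $I$.

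**LEMMA A.7.** *There is an event in $\mathcal D$, of probability $1-O(n^{-2})$, on which $\|\check m-m\|_\infty\le n^{-\gamma}$ and the following hold for every block $I$ and for the final sample $I$.*

*(i) For $W=1$ and $W=b''(m)$, $|\mathrm E_IWu^2-\mathrm EWu^2|\le n^{-\gamma}\|u\|^2$ for all $u\in\mathcal S$.*

*(ii) $\|\Pi_Ir\|_\infty\le C\max_{i\in I}|r_i|$ for every vector $r$.*

**Proof.** By Chernoff's bound, every cube of Step 1 contains at least $C^{-1}n^{1/2}/\log n$ points with probability $1-O(n^{-2})$. The responses have uniformly bounded exponential moments. Bernstein's inequality and (A1) then give, with probability $1-O(n^{-2})$,

$$
\|\check m-m\|_\infty\le C\{n^{-1/4}\log n+n^{-s/(2d)}\}\le n^{-\gamma}.
$$

Centered components are orthogonal under Lebesgue measure. By (A3), every $u\in\mathcal S$ can therefore be written as $\sum_\alpha u_\alpha(x_\alpha)$ with

$$
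\|u_\alpha\|_{L^2[0,1]}\le C\|u\|,\qquad\text{so that}\qquad\|u\|_\infty\le C\sqrt N\,\|u\|. \tag{A.7}
$$

If $\boldsymbol\phi$ is the vector of an orthonormal basis of $\mathcal S$, then $|\boldsymbol\phi(\mathbf x)|^2\le CN$. Apply Lemma A.3 to the centered matrices $W\boldsymbol\phi\boldsymbol\phi^{\mathrm T}(\mathbf X_i)$, with $B=CN$, $v=CN|I|$ and $x=|I|n^{-\gamma}$. This gives (i), because $1-\beta-2\gamma>0$.

For (ii), define $\Gamma r\in\mathcal S$ by $\langle\Gamma r,u\rangle=\mathrm E_I(ru)$ for all $u\in\mathcal S$. Suppose $\max|r_i|\le1$. By (i), $\|\Gamma r\|\le C$. Write $\Gamma r=\sum_\alpha u_\alpha$ as in (A.7).

Let $H$ be the set on which $x_\alpha$ lies in a given subinterval. Its indicator belongs to $\mathcal S$, so (i) gives $\mathrm E_I1_H\le C/N$. Testing the definition of $\Gamma$ against $1_H$ shows that the value of $u_\alpha$ on that subinterval satisfies

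$$
|u_\alpha|\,\mathrm P(\mathbf X\in H)\le\mathrm E_I1_H+\frac{C_f}N\sum_{\alpha'\ne\alpha}\int_0^1|u_{\alpha'}|\le\frac CN .
$$

Since $\mathrm P(\mathbf X\in H)\ge c_f/N$, we obtain $\|\Gamma r\|_\infty\le C\max|r_i|$ for every $r$.

On $\mathcal S$, the operator $D=\mathrm{Id}-\Gamma$ is self-adjoint, and its $L^2$ norm is at most $n^{-\gamma}$ by (i). The normal equations read $\Gamma\Pi_Ir=\Gamma r$, so $\Pi_I=\sum_{j\ge0}D^j\Gamma$. By (A.7),

$$
\|D^ju\|_\infty\le\min\big(C^j,\ C\sqrt N\,n^{-\gamma j}\big)\|u\|_\infty .
$$

Use the first bound for $j\le1/\gamma$ and the second for larger $j$. The sum is bounded, which proves (ii). □

From now on we work on the event of Lemma A.7, and $\mathrm E^*$ denotes expectation given $\mathcal D$. Say that a random function $g$ has *accuracy* $h$ if $\bar g=\mathrm E^*g$ satisfies

$$
\|\bar g-m\|_\infty\le Ch,\qquad g-\bar g\in\mathcal S,\qquad \mathrm E^*\langle g-\bar g,u\rangle^2\le\frac{C\|u\|^2}{n_1}\quad(u\in\mathcal S). \tag{A.8}
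$$

If $h\le Cn^{-\gamma}$, then (A.7) gives

$$
\sup_{\mathbf x}\mathrm E^*\{g(\mathbf x)-m(\mathbf x)\}^2\le C(h^2+N/n_1)\le Cn^{-2\gamma}. \tag{A.9}
$$

**LEMMA A.8.** *Let $g_1,\dots,g_q$ have accuracy $h\le Cn^{-\gamma}$. Suppose that, given $\mathcal D$, they are independent of each other and of the responses in $I$, where $I$ is a new block or the final sample. Put $m_i=m(\mathbf X_i)$. For $1\le\kappa\le\max(k,1)$, the pseudo-responses of order $\kappa$ satisfy*

$$
\hat Y_i=U_\kappa(Y_i,m_i)+r_i+\zeta_i,\qquad i\in I,
$$

*where $r_i$ is $\mathcal D$-measurable, $|r_i|\le C(h^{\kappa+1}+n^{-1})$ and $\mathrm E^*\zeta_i=0$. For all $\mathcal D$-measurable coefficients $a_i$,*

$$
\mathrm E^*\Big(\sum_{i\in I}a_i\zeta_i\Big)^2\le Cn^{-2\gamma}\log n\sum_{i\in I}a_i^2 .
$$

**Proof.** Let $F_i$ be the Taylor polynomial of degree $q$ of $U_\kappa(Y_i,\cdot)$ at $\check m(\mathbf X_i)$. Put $\mathbf g_i=(g_1,\dots,g_q)(\mathbf X_i)$ and $\bar{\mathbf g}_i=\mathrm E^*\mathbf g_i$. By (4.2) and (A.1), $\hat Y_i=F_i[\mathbf g_i]$.

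The function $U_\kappa$ is a polynomial in $y$ with coefficients smooth in $\theta$. Hence $\bar F_i=\mathrm E^*F_i$ is the Taylor polynomial of $\theta\mapsto\mathrm E_{m_i}U_\kappa(Y,\theta)$ at the same point. By (4.1), this function takes the value $m_i$ at $\theta=m_i$, and its derivatives of orders $1,\dots,\kappa$ vanish there. Since $|\check m(\mathbf X_i)-m_i|\le n^{-\gamma}$ and $\gamma(q+1-\kappa)\ge1$, it follows that

$$
\bar F_i(m_i)=m_i+O(n^{-1}),\qquad \bar F_i^{(j)}(m_i)=O(n^{-1})\quad(1\le j\le\kappa). \tag{A.10}
$$

The higher derivatives are bounded.

Independence and multi-affinity give $\mathrm E^*\hat Y_i=\bar F_i[\bar{\mathbf g}_i]$. Set $r_i=\bar F_i[\bar{\mathbf g}_i]-m_i$. Formula (A.1) with center $m_i$, together with (A.10), proves the bound on $r_i$.

The remainder is $\zeta_i=\zeta_i'+\zeta_i''$, where

$$
\zeta_i'=(F_i-\bar F_i)[\mathbf g_i]-\{U_\kappa(Y_i,m_i)-m_i\},\qquad 
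\zeta_i''=\bar F_i[\mathbf g_i]-\bar F_i[\bar{\mathbf g}_i].
$$

Given $\mathcal D$ and the pilots, the $\zeta_i'$ are independent and centered. Expand them by (A.1) with center $\check m(\mathbf X_i)$. The term $j=0$ differs from $U_\kappa(Y_i,m_i)-m_i$ by $O(n^{-\gamma})$ in root mean square. Every other term is $O(n^{-\gamma})$ in root mean square, by (A.9) and independence. Therefore

$$
\mathrm E^*\Big(\sum_ia_i\zeta_i'\Big)^2\le Cn^{-2\gamma}\sum_ia_i^2 .
$$

The sum $\sum_ia_i\zeta_i''$ is centered and is affine in each $g_l$. Its linear part in $g_l$ is the functional

$$
u\mapsto\sum_ia_iG_{il}\,u(\mathbf X_i),
$$

where $G_{il}$ is the $l$th partial derivative of $\bar F_i[\cdot]$ at $\mathbf g_i$. This coefficient depends only on the other pilots. By (A.1), (A.9) and (A.10), $\mathrm E^*G_{il}^2\le Cn^{-2\gamma}$.

By the Cauchy–Schwarz inequality and Lemma A.7(i), the squared norm of this functional on $\mathcal S$ is at most $2|I|\sum_ia_i^2G_{il}^2$. Lemma A.2, applied to $g_1,\dots,g_q$, and (A.8) now give

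$$
\mathrm E^*\Big(\sum_ia_i\zeta_i''\Big)^2\le C\,\frac{|I|}{n_1}\,n^{-2\gamma}\sum_ia_i^2 .
$$

Since $|I|/n_1\le2\log n$, the lemma follows. □

**LEMMA A.9.** *Every pilot of level $\tau$ has accuracy $N^{-s}$.*

**Proof.** The level-$0$ pilot is $\mathcal D$-measurable, so it has accuracy $n^{-\gamma}$. Pilots that share only the first block are independent given $\mathcal D$.

Suppose the pilots of some level have accuracy $h\le Cn^{-\gamma}$, and let $g=\Pi_I\hat Y$ be a pilot of the next level. By Lemma A.8, $\bar g=\Pi_I(m+r)$. By (A1), $m$ is within $CN^{-s}$ of $\mathcal S$ in the supremum norm. Lemma A.7(ii) and $n^{-1}\le CN^{-s}$ give

$$
\|\bar g-m\|_\infty\le C(N^{-s}+h^2).
$$

Lemma A.8 also shows that the conditional covariance matrix of $(\hat Y_i)_{i\in I}$ has bounded operator norm. For $u\in\mathcal S$,

$$
\langle g-\bar g,u\rangle=\mathrm E_I\{(\hat Y-\mathrm E^*\hat Y)\,\Gamma^{-1}u\},
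$$

where $\Gamma$ is inverted on $\mathcal S$. The conditional variance of this quantity is at most $C|I|^{-1}\mathrm E_I(\Gamma^{-1}u)^2\le C\|u\|^2/n_1$.

Thus $g$ has accuracy $N^{-s}+h^2$, which is at most $Cn^{-\gamma}$ because $\gamma<\beta s$. By induction, pilots of level $j$ have accuracy $N^{-s}+n^{-2^j\gamma}$. Take $j=\tau$. □

**Proof of Theorem 3.** Since $c\in\Theta$, truncation cannot increase the error. The complement of the event in Lemma A.7 contributes $O(n^{-2})$ to the mean squared error. It suffices to study the untruncated estimator on that event.

Let $k\ge1$. Apply Lemmas A.8 and A.9 with $\kappa=k$ and $a_i=1/|I|$. They give

$$
\mathrm E^*\big[\hat c_k-\mathrm E_IU_k\{Y,m(\mathbf X)\}\big]^2\le C\big\{N^{-2s(k+1)}+n^{-2}+n^{-1-2\gamma}\log n\big\}=o(1/n).
$$

By (4.1), the i.i.d. variables $U_k\{Y_i,m(\mathbf X_i)\}$ have mean $c$ and variance $V_k(P)$. Since $|I|/n\to1$, both assertions follow.

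Let $k=0$, and put $\check W=b''(\check m)$. Let $\hat u$ maximize $\mathrm E_I(2u-\check Wu^2)$ over $\mathcal S$, so that

$$
\mathrm E_I(\check W\hat uu)=\mathrm E_Iu\qquad(u\in\mathcal S).
$$

The weighted normal equations give $\hat c_0=\sum_ia_i\hat Y_i$, with $a_i=\check W(\mathbf X_i)\hat u(\mathbf X_i)/|I|$. By Lemma A.7, $\|\hat u\|\le C$. Hence $\sum a_i^2\le C/n$ and $\sum|a_i|\le C$.

The identity $\sum_ia_iu(\mathbf X_i)=\mathrm E_Iu$ holds on $\mathcal S$, so $\sum_ia_im_i=\mathrm E_Im+O(N^{-s})$. Here $N^{-s}=o(n^{-1/2})$. Lemmas A.8 and A.9 therefore give

$$
\hat c_0-c=(\mathrm E_Im-c)+\sum_{i\in I}a_i\,\frac{Y_i-b'(m_i)}{b''(m_i)}+\xi_n,\qquad \mathrm E^*\xi_n^2=o(1/n). \tag{A.11}
$$

The first term is $\mathcal D$-measurable and has variance $\operatorname{Var}m(\mathbf X)/|I|$. The second is conditionally centered. Its conditional variance, multiplied by $|I|$, is

$$
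\mathrm E_I(\check W\hat u^2)+O(n^{-\gamma})=\sup_{u\in\mathcal S}\mathrm E\{2u-b''(m)u^2\}+O(n^{-\gamma}).
$$

Here we used Lemma A.7(i), which also gives $|\mathrm E_Iu-\mathrm Eu|\le n^{-\gamma}\|u\|$ because $1\in\mathcal S$. The supremum is at most $\Sigma_0(P)$, which proves the risk bound.

For fixed $P$, the supremum tends to $\Sigma_0(P)$, since step functions approximate every element of $\mathcal M$. Also $\sqrt n\max|a_i|\le C\sqrt{N/n}\to0$ by (A.7). Apply Lyapunov's theorem conditionally to the second term of (A.11), and the central limit theorem to the first. This gives the normal limit. At an interior $P$, truncation is inactive with probability tending to one. □

**Proof of Corollary 2.** For the lower bound, take $v=0$ in the proofs of Theorems 1 and 2. For $k\ge1$, the functions $u_j$ used there depend on $x_1$ only, so $u_j=\bar u_j$. Thus $f=f_0$ throughout, and the bound becomes $\Sigma_k(P_0)$.

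For the upper bound, subtract $\mathrm E_I\check m-\int\check mf_0$ from the estimator before truncation. The function $\check m$ is bounded and independent of the final sample. By Lemma A.7, the subtracted quantity differs from $\mathrm E_Im-c$ by a term with mean square $o(1/n)$. It therefore removes the contribution $\operatorname{Var}m(\mathbf X)$ from the expansions in the proof of Theorem 3. □
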